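\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\head}[1]{\medskip\noindent\underline{\bf #1}\ }

\title{Fairness-aware Online Price Discrimination:\\ A Short Proof of the $T^{4/5}$ Regret Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who charges two customer groups different prices may be required to keep the difference below a fixed fraction of the profit-maximizing difference. When demand is unknown, this limit must itself be learned. Chen, Lyu, Zhang and Zhou showed that the optimal regret over $T$ periods is then $\widetilde\Theta(T^{4/5})$. This paper gives a short, self-contained proof of both bounds. The lower bound comes from two parallel demand lines and one small kink, and all its regret estimates follow from one identity. The upper bound needs no characterization of the optimal fair prices. The shorter argument also settles the logarithmic factor: among policies that are fair with probability at least $1-4/T$, the minimax regret is $\Theta(T^{4/5}\ln^{1/5}T)$.
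\end{abstract}

\section{Introduction}

Online retailers can quote different prices to different groups of customers, and customers and regulators may object when the difference is large. \citet{cohen2022} model a limit on this practice as follows. If $p_1^\sharp$ and $p_2^\sharp$ are the prices that an unrestricted seller would charge two groups, then the offered prices must satisfy
\begin{equation}\label{eq:fair}
|p_1-p_2|\le\lambda\,|p_1^\sharp-p_2^\sharp|,
\end{equation}
where $\lambda\in[0,1]$ is given. A seller who is still learning the demand curves does not know the right-hand side.

\citet{chen2021} determined the cost of this ignorance for nonparametric demand. Their main result has two halves.\footnote{These are their Theorems 3 and 4. All numbering and all comments on their proofs refer to the arXiv version.}
\begin{itemize}
\item[(U)] There is a policy that, with probability $1-O(1/T)$, obeys \eqref{eq:fair} in all $T$ periods and has regret $O(T^{4/5}\log^2T)$.
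\item[(L)] Let $\lambda\in(\epsilon,1-\epsilon)$ and $T\ge\epsilon^{-C_{\rm LB}}$, where $C_{\rm LB}$ is a universal constant. A policy that obeys \eqref{eq:fair} with probability at least $0.9$ on every instance has expected regret at least $\epsilon^2T^{4/5}/160$ on some instance.
\end{itemize}
The exponent has a simple explanation. Locating a revenue peak within $h$ takes about $h^{-4}$ costly observations, and underestimating the permitted gap by $h$ loses about $h$ per period. The two costs balance at $h=T^{-1/5}$. Our aim is a proof that is not much longer than this explanation.

\subsection{Technical Contributions}

\head{Technical Contribution I:} We prove (U) with $\ln^{1/5}T$ in place of $\log^2T$ (Theorem~\ref{thm:upper}). The original proof passes through two intermediate theorems and seven lemmas. The central one shows that \eqref{eq:fair} binds at the fair optimum. We avoid it by estimating the two revenue curves on a grid and optimizing over all admissible pairs. What remains is one consequence of concavity, one union bound and one rounding step.

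\head{Technical Contribution II:} The larger saving is in (L). The original hard instances use three revenue curves, one of them spliced from three parabolas. Their demands are rational functions, whose monotonicity and concavity properties are checked piece by piece. The fair optima of both instances are then computed, followed by a third constrained optimum. We replace this by three observations.
\begin{enumerate}
\item The minimum of two decreasing demand lines inherits the standing assumptions from the lines. No smoothing or second-derivative estimate is needed.
\item Regret has to be evaluated on only one instance, which can be linear. The other instance serves only to restrict what a fair policy may do.
\item On that linear instance, regret is a sum of two squares minus a constant. One square gives the cost of caution and the other gives the cost of learning.
\end{enumerate}
The result is Theorem~\ref{thm:lower}. It improves $1/160$ to $1/24$ and matches the upper bound, including the logarithm.

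Statement (L) needs one comment. Unfair prices can earn more than the fair optimum, and the original proof does not account for this negative regret. Corollary~\ref{cor}(a) is (L) with the convention made explicit that violations earn no credit. Section~\ref{sec:discussion}, which is not needed for either theorem, shows that some such convention is necessary when the regularity constants are fixed. It also proves (L) with full credit for violations when, as the wording of (L) permits, those constants are unrestricted.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:form} sets up the model. Sections~\ref{sec:upper} and~\ref{sec:lower} present the two bounds, Section~\ref{sec:discussion} treats unfair periods, and Section~\ref{sec:con} concludes. Complete proofs are in the supplementary materials.

\section{Related Works}\label{sec:related}

We review the pricing literature first and then the sources of our tools.

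\medskip\noindent{\bf Dynamic Pricing.}
\citet{besbes2009} analyzed explore-then-exploit pricing with nonparametric demand. Without a fairness requirement, the optimal regret under the usual regularity conditions is $\widetilde\Theta(\sqrt T)$ \citep{broder2012,wang2014}. Interval search for the best price appears in \citet{lei2014}.

\medskip\noindent{\bf Fairness.}
\citet{cohen2022} study \eqref{eq:fair} with known demand and solve the linear case. Regret of order $\sqrt T$ arises under a known cap on the price gap \citep{cohen2021}, and under the two fairness notions of \citet{xu2023}. Utility fairness in contextual pricing leads to $T^{2/3}$ \citep{chen2023}. For the $T^{4/5}$ rate under \eqref{eq:fair}, the only earlier proof we know is that of \citet{chen2021}, and we keep its outline. The three-stage policy, the trisection at common prices and the conservative gap estimate are theirs. Optimizing over all grid pairs is how their Algorithm~5 handles soft constraints, and we use it for the hard constraint. The plan of comparing two instances that differ only at low prices for the first group is also theirs.

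\medskip\noindent{\bf Noisy Search and Change of Measure.}
The $h^{-4}$ cost of locating an optimum from noisy values is known in derivative-free optimization \citep{jamieson2012,shamir2013}, and matching the sample size to the current search width is a standard device. Changing measure only on the event that few informative samples were drawn goes back to \citet{lai1985}; see also \citet{mannor2004}. We prove the forms of these ideas that we need. The only outside result used is the Azuma--Hoeffding inequality.

\section{Problem Formulation}\label{sec:form}

The model is that of \citet{chen2021}. In each period $t=1,\dots,T$, the seller offers group $i\in\{1,2\}$ a price $p_i^{(t)}\in[\underline p,\overline p]\subset[0,\infty)$ and observes a demand in $[0,1]$. Given the past and the current prices, this demand has mean $d_i(p_i^{(t)})$, where $d_i$ is unknown. The unit cost is $c\in[0,\overline p]$,\footnote{If $c>\overline p$, then offering $\overline p$ to both groups is fair and optimal.} and the expected revenue from group $i$ is $R_i(p)=(p-c)d_i(p)$.

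\begin{assumption}\label{ass}
There are constants $K\ge1$ and $C>0$ such that, for $i\in\{1,2\}$:
\begin{enumerate}
\item[(a)] $d_i$ is decreasing, and $|p-p'|/K\le|d_i(p)-d_i(p')|\le K|p-p'|$ for all prices $p,p'$;
\item[(b)] revenue as a function of demand, $\phi_i(q)=R_i(d_i^{-1}(q))$, is $C$-strongly concave; that is, $\phi_i(q)+Cq^2/2$ is concave on the range of $d_i$.
\end{enumerate}
\end{assumption}

It follows that $|R_i|\le\overline p$, that $R_i$ is Lipschitz with constant $L=1+K\overline p$, and that $R_i$ has a unique maximizer $p_i^\sharp$. Put $\Delta=|p_1^\sharp-p_2^\sharp|$. A pair of prices is \emph{fair} if $|p_1-p_2|\le\lambda\Delta$. Let $(p_1^*,p_2^*)$ be a fair pair of largest total revenue, and define
\[
r(p_1,p_2)=R_1(p_1^*)+R_2(p_2^*)-R_1(p_1)-R_2(p_2),\qquad
\Reg_T=\sum_{t=1}^Tr\big(p_1^{(t)},p_2^{(t)}\big).
\]
Every fair pair has $r\ge0$. A run is \emph{fair} if all its $T$ pairs are fair, and $\mathcal E$ denotes this event. Policies may randomize.

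\section{Dynamic Pricing Policy and Upper Bound}\label{sec:upper}

Strong concavity enters the analysis only through the following fact. Put $\mu=C/(4K^2)$.

\begin{lemma}\label{lem:growth}
If the price $x$ lies weakly between $p_i^\sharp$ and $y$, then $R_i(x)-R_i(y)\ge\mu(x-y)^2$.
\end{lemma}

\head{The testing subroutine.} To \emph{test $p$ with accuracy $\eta$}, offer $p$ to both groups for $\lceil\overline p^{\,2}\eta^{-2}\ln T\rceil$ periods. Then let $\widehat R_i(p)$ be $p-c$ times the average demand of group $i$ in these periods. A test is always fair, since the two prices are equal.

Algorithm~\ref{alg} uses tests first to enclose the two peaks and then to tabulate the two revenue curves. Like the original policy, it is given $K$ and $C$, and it stops whenever the horizon ends.

\begin{algorithm}[ht]
\caption{Fair pricing at resolution $\delta\in(0,1]$}\label{alg}
\emph{Stage I.} \For{$i\in\{1,2\}$}{
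 $[a,b]\leftarrow[\underline p,\overline p]$\;
 \While{$w:=b-a>\delta$}{
  test $x=a+w/3$ and $y=b-w/3$, each with accuracy $\mu w^2/18$\;
  {\bf if} $\widehat R_i(x)>\widehat R_i(y)$ {\bf then} $b\leftarrow y$ {\bf else} $a\leftarrow x$\;
 }
 $I_i\leftarrow[a,b]$\;
}
\emph{Stage II.} Test each price in $\Gamma=\{\underline p,\underline p+\delta,\underline p+2\delta,\dots\}\cap[\underline p,\overline p]$ with accuracy $\delta$\;
\emph{Stage III.} Let $\xi$ be the distance between $I_1$ and $I_2$. From now on, offer a pair in $\Gamma^2$ that maximizes the Stage II estimate $\widehat R_1(p_1)+\widehat R_2(p_2)$ subject to $|p_1-p_2|\le\lambda\xi$\;
\end{algorithm}

Exploration lasts $O(\delta^{-4}\ln T)$ periods, and each later period loses $O(\delta)$. Balancing the two gives the following form of (U), proved in Section~\ref{ec:upper}.

\begin{theorem}\label{thm:upper}
Let $\lambda\in[0,1]$, $T\ge3$ and $\delta=(\ln T/T)^{1/5}$. With probability at least $1-4/T$, the run of Algorithm~\ref{alg} is fair and $\Reg_T=O(T^{4/5}\ln^{1/5}T)$. The hidden constant is polynomial in $\overline p$, $K$ and $1/C$.
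\end{theorem}

\section{Lower Bound}\label{sec:lower}

Let $\mathcal C$ be the class of instances with price range $[1,2]$ and $c=0$ that satisfy Assumption~\ref{ass} with $K=6$ and $C=8$. Let $\mathcal I$ be the instance with independent Bernoulli demands of means
\[
d_1(p)=\frac{2-p}{4},\qquad d_2(p)=\frac{4-p}{4}.
\]

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$, $\lambda\in(\epsilon,1-\epsilon)$, $\beta\in(0,0.1]$ and $T\ge32\epsilon^{-5}\ln(1/\beta)$. Consider a policy whose run is fair with probability at least $1-\beta$ on every instance in $\mathcal C$. On $\mathcal I$, with probability at least $1/3$, its run is fair and
\[
\Reg_T\ge\tfrac18\,\epsilon^2\,T^{4/5}\ln^{1/5}(1/\beta).
\]
\end{theorem}

\begin{corollary}\label{cor}
(a) If $\beta=0.1$ and $T\ge\epsilon^{-12}$, then such a policy has $\E[\Reg_T\mathbf 1_{\mathcal E}]\ge\epsilon^2T^{4/5}/24$ on $\mathcal I$. The same bound holds for its expected regret when unfair periods are assigned any nonnegative regret.

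(b) Fix $\lambda\in(0,1)$. Among policies that are fair with probability at least $1-4/T$ throughout $\mathcal C$, the minimax value of $\E[\Reg_T]$ over $\mathcal C$ is $\Theta(T^{4/5}\ln^{1/5}T)$. No convention on unfair periods is needed here.
\end{corollary}

\head{Construction of the second instance.} Set
\[
h=\tfrac12\big(\ln(1/\beta)/T\big)^{1/5},\qquad\text{so that}\qquad h\le\epsilon/4<1/8.
\]
Tilt the line $d_1$ slightly about the price $1+h$, and keep the lower of the two lines:
\[
\ell(p)=d_1(p)+\tfrac h2(p-1-h),\qquad \widetilde d_1=\min\{d_1,\ell\}.
\]
The instance $\mathcal I'$ is $\mathcal I$ with $d_1$ replaced by $\widetilde d_1$. Assumption~\ref{ass} does not ask for differentiability, so the kink is allowed. It changes demand by at most $h^2/2$, and only below $1+h$, yet it moves the peak by $h$.

\begin{lemma}\label{lem:valid}
Both instances belong to $\mathcal C$. The largest fair price gap is $\lambda$ in $\mathcal I$ and $\lambda(1-h)$ in $\mathcal I'$.
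\end{lemma}

\head{The cost of caution and the cost of learning.} Write $g=p_2-p_1$ and $s=p_1+p_2$. A cautious seller keeps $g$ small enough for $\mathcal I'$. A seller who wants to rule out $\mathcal I'$ must offer the first group prices below $1+h$. One identity gives the cost of each choice.

\begin{lemma}\label{lem:cost}
On $\mathcal I$,
\begin{equation}\label{eq:identity}
8\,r(p_1,p_2)=(1-g)^2-(1-\lambda)^2+(3-s)^2.
\end{equation}
Consequently, (a) if $g\le\lambda(1-h)$, then $r\ge\epsilon^2h/4$; and (b) if $g\le\lambda$ and $p_1<1+h$, then $r\ge\epsilon^2/32$.
\end{lemma}

\head{Few low prices reveal little.} Let $P$ and $P'$ be the laws of the run under $\mathcal I$ and $\mathcal I'$. Let $N$ count the periods with $p_1^{(t)}<1+h$.

\begin{lemma}\label{lem:measure}
For every $n\ge0$ and every event $G\subseteq\{N\le n\}$, we have $P(G)^2\le e^{2h^4n}P'(G)$.
\end{lemma}

A fair policy rarely exceeds the gap $\lambda(1-h)$ on $\mathcal I'$. By Lemma~\ref{lem:measure}, it is then often cautious on $\mathcal I$ as well, unless $N$ is large. Lemma~\ref{lem:cost} charges it in either case. Section~\ref{ec:lower} contains the proofs for this section.

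\section{Discussion on the Regret of Unfair Periods}\label{sec:discussion}

A policy that may fail with probability $0.1$ can violate \eqref{eq:fair} on purpose. If the resulting negative regret is counted and $K,C$ are fixed, such a policy beats the rate $T^{4/5}$.

\begin{proposition}\label{prop:cheat}
Fix $K$, $C$, the price range and $\lambda<1$. For large $T$, there is a policy that, on every instance with these parameters, is fair with probability at least $0.9$ and has $\E[\Reg_T]\le O(T^{7/9}\ln^2T)$.
\end{proposition}

A lower bound over a fixed class must therefore withhold credit for violations or require them to be rare. These are the two parts of Corollary~\ref{cor}.

The wording of (L) places no uniform bound on the constants of an instance. Read in this way, (L) holds even with credit for violations, because revenue can be made almost flat.

\begin{proposition}\label{prop:literal}
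Let $\epsilon>0$, $\lambda\in(\epsilon,1-\epsilon)$ and $T\ge1$. Consider a policy that is fair with probability at least $0.9$ on every instance with price range $[1,2]$ and $c=0$ that satisfies Assumption~\ref{ass} for some $K,C$. Then $\E[\Reg_T]\ge\epsilon^2T/100$ on one such instance.
\end{proposition}

Both propositions are proved in Section~\ref{ec:discussion}. In Proposition~\ref{prop:literal} the constant $C$ shrinks with $T$, so it is Theorem~\ref{thm:lower} that shows Theorem~\ref{thm:upper} to be optimal.

\section{Conclusion and Future Directions}\label{sec:con}

The $T^{4/5}$ rate already appears on a fixed linear market, as soon as the seller must allow for one small kink in demand. This observation shortens the proof of \citet{chen2021}, and the argument also determines the logarithmic factor. We have not revisited their extensions to soft constraints or to several groups. Nor have we determined the sharp dependence on $\lambda$ near $0$ and $1$, which they pose as a question. Identity \eqref{eq:identity} is exact for every $\lambda$ and may be a useful starting point.

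\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\large\bf Supplementary Materials\end{center}

\section{Proofs for Section~\ref{sec:upper}}\label{ec:upper}

We use the following inequality \citep{hoeffding1963,azuma1967}. If $X_1,\dots,X_n\in[0,1]$ each have conditional mean $m$ given the past, then $\Pr[|\frac1n\sum_kX_k-m|\ge z]\le2e^{-2nz^2}$ for all $z>0$.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Put $u=d_i(x)$ and $v=d_i(y)$. Then $u$ lies between the maximizer of the concave function $\phi_i$ and $(u+v)/2$. Hence
\[
\phi_i(u)\ge\phi_i\Big(\frac{u+v}2\Big)\ge\frac{\phi_i(u)+\phi_i(v)}2+\frac C8(u-v)^2.
\]
Rearrange, and use $|u-v|\ge|x-y|/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The price and length of a test are determined when it starts. Conditionally on the history at that time, each of its two estimates errs by $\eta$ or more with probability at most $2T^{-2}$. There are at most $T$ tests. So, with probability at least $1-4/T$, every completed test has errors smaller than its accuracy. Call this event $\mathcal A$ and assume that it occurs.

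\emph{Fairness.} In Stage I, the interval $[a,b]$ always contains $p_i^\sharp$. Indeed, if $p_i^\sharp<x$, then Lemma~\ref{lem:growth} gives $R_i(x)-R_i(y)\ge\mu w^2/9$. This is twice the accuracy, so $[a,y]$ is kept. The case $p_i^\sharp>y$ is symmetric, and $[x,y]$ is never discarded. Since $I_1$ and $I_2$ have length at most $\delta$,
\[
\Delta-2\delta\le\xi\le\Delta.
\]
Thus Stage III is fair, as are all tests.

\emph{Regret of Stages I and II.} A round of width $w$ takes $O(w^{-4}\ln T)$ periods. The widths shrink by the factor $2/3$ and exceed $\delta$, so Stage I takes $O(\delta^{-4}\ln T)$ periods. Stage II takes $O(\delta^{-3}\ln T)$ periods. Each period has regret at most $4\overline p$.

\emph{Regret of Stage III.} By symmetry assume $p_1^*\le p_2^*$, and round both prices down to grid points $q_1\le q_2$. Then $q_2-q_1\le\lambda\Delta+\delta\le\lambda\xi+3\delta$. So $(q_1,\max\{q_1,q_2-3\delta\})$ is a candidate in Stage III. Its coordinates differ from those of $(p_1^*,p_2^*)$ by at most $5\delta$ in total, so its regret is at most $5L\delta$. The total revenue of every candidate is estimated within $2\delta$. Hence the chosen pair has regret at most $(5L+4)\delta$.

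Altogether $\Reg_T=O(\delta^{-4}\ln T+\delta T)$, and the choice of $\delta$ gives the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{ec:lower}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
On $[1,2]$, the lines $d_1,d_2,\ell$ take values in $[0,1]$ and have slopes in $[-\frac14,-\frac3{16}]$. This gives Assumption~\ref{ass}(a) with $K=6$. Each line has an inverse $a-bq$ with $b\ge4$, so its revenue $aq-bq^2$ is $8$-strongly concave in $q$. The inverse of the minimum of two decreasing lines is the minimum of their inverses. As $q\ge0$, the revenue of $\widetilde d_1$ is a minimum of two $8$-strongly concave functions of $q$, and so it is $8$-strongly concave too.

In $\mathcal I$ we have $R_i(p)=\frac14\big(i^2-(p-i)^2\big)$, with peak at $i$, so $\Delta=1$. In $\mathcal I'$, the first group's revenue equals $R_1$ on $[1+h,2]$, where it decreases. On $[1,1+h]$ it equals $p\,\ell(p)$, whose derivative $\frac12[(1-2h)(1+h-p)+h^2]$ is positive. Its peak is therefore at $1+h$, and $\Delta=1-h$.
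\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
We have
\[
R_1(p_1)+R_2(p_2)=\frac54-\frac{(p_1-1)^2+(2-p_2)^2}4=\frac54-\frac{(1-g)^2+(3-s)^2}8.
\]
Subject to $|g|\le\lambda$, this is largest at $g=\lambda$ and $s=3$, that is, at the prices $(3\mp\lambda)/2\in[1,2]$. This proves \eqref{eq:identity}. In case (a),
\[
8r\ge(1-\lambda+\lambda h)^2-(1-\lambda)^2\ge2\lambda(1-\lambda)h\ge2\epsilon^2h.
\]
In case (b), $3-s=3-2p_1-g\ge1-\lambda-2h\ge\epsilon/2$, so $8r\ge(3-s)^2\ge\epsilon^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
The policy and the second group are the same in both instances. So $Z=dP/dP'$ is a product $z_1\cdots z_T$, where $z_t$ is the likelihood ratio of the first group's demand in period $t$. Condition on the past and on the prices of period $t$. If $p_1^{(t)}\ge1+h$, then $z_t=1$. Otherwise put $u=d_1(p_1^{(t)})$ and $v=\widetilde d_1(p_1^{(t)})$. Then $|u-v|\le h^2/2$ and $\frac7{32}\le\frac{1-h}4\le v\le\frac14$, so $v(1-v)\ge\frac18$. The conditional mean of $z_t^2$ under $P'$ is
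\[
\frac{u^2}v+\frac{(1-u)^2}{1-v}=1+\frac{(u-v)^2}{v(1-v)}\le e^{2h^4}.
\]
Write $\E'$ for expectation under $P'$. Taking conditional expectations for $t=T,\dots,1$ in turn gives $\E'[Z^2e^{-2h^4N}]\le1$. By the Cauchy--Schwarz inequality,
\[
P(G)^2=\big(\E'[Z\mathbf 1_G]\big)^2\le\E'\big[Z^2e^{-2h^4N}\big]\;\E'\big[e^{2h^4N}\mathbf 1_G\big]\le e^{2h^4n}P'(G).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal E$ and $\mathcal E'$ be the events that the run is fair for $\mathcal I$ and for $\mathcal I'$, respectively. Put $n=8Th$ and $G=\{N\le n\}\setminus\mathcal E'$. Then $P'(G)\le\beta$ and $2h^4n=\frac12\ln(1/\beta)$. Lemma~\ref{lem:measure} gives $P(G)\le\beta^{1/4}$, so
\[
P(\mathcal E\setminus G)\ge1-\beta-\beta^{1/4}\ge0.9-0.1^{1/4}>1/3.
\]
On $\mathcal E\setminus G$, every period has nonnegative regret in $\mathcal I$, and either $\mathcal E'$ occurs or $N>n$. In the first case, Lemma~\ref{lem:cost}(a) gives $\Reg_T\ge T\epsilon^2h/4$. In the second, Lemma~\ref{lem:cost}(b) gives $\Reg_T\ge n\epsilon^2/32=T\epsilon^2h/4$. Substituting the value of $h$ finishes the proof.
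\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Since $\epsilon<1/2$, we have $32\ln10<2^7<\epsilon^{-7}$, so Theorem~\ref{thm:lower} applies. The claim follows because fair periods have nonnegative regret and $\ln10>1$.

(b) In Theorem~\ref{thm:upper}, the exceptional event adds at most $(4/T)\cdot4\overline pT=16\overline p$ to the expected regret. Conversely, \eqref{eq:identity} gives $r\ge-1/8$ on $\mathcal I$, so unfair runs contribute at least $-(4/T)(T/8)=-1/2$. For fair runs, apply Theorem~\ref{thm:lower} with $\beta=4/T$ and $T$ large.
\end{proof}

\section{Proofs for Section~\ref{sec:discussion}}\label{ec:discussion}

\begin{proof}[Proof of Proposition~\ref{prop:cheat}]
Run Algorithm~\ref{alg} with $\delta=T^{-2/9}$, with one change. With probability $1/20$, decided by an independent coin, Stage III offers the midpoints of $I_1$ and $I_2$. For $T\ge80$, the run is fair with probability at least $0.9$.

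We reuse the proof of Theorem~\ref{thm:upper}. The complement of $\mathcal A$ contributes $O(1)$ to the expected regret, so assume $\mathcal A$. A price tested at width $w$ is within $w$ of one peak and within $w+\Delta$ of the other. Its regret is thus at most $L(2w+\Delta)$. Hence Stages I and II cost $O((\delta^{-3}+\Delta\delta^{-4})\ln T)$. For large $T$ they last at most $T/2$ periods.

The usual Stage III costs $O(\delta)$ per period. For the modified one, note that $|p_1^*-p_1^\sharp|+|p_2^*-p_2^\sharp|\ge(1-\lambda)\Delta$. Lemma~\ref{lem:growth} then gives $r(p_1^\sharp,p_2^\sharp)\le-\kappa\Delta^2$, where $\kappa=\mu(1-\lambda)^2/2$. So the midpoints have regret at most $L\delta-\kappa\Delta^2$. With probability at least $1/40$, the event $\mathcal A$ occurs and the midpoints are offered. Therefore
\[
\E[\Reg_T]\le O\big(T^{7/9}+\Delta T^{8/9}\ln T\big)-\kappa\Delta^2T/80.
\]
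The maximum of the right-hand side over $\Delta$ is $O(T^{7/9}\ln^2T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:literal}]
Keep the second group of $\mathcal I$, and put $b=2-\lambda$. For $a\in\{1,b\}$ and $\eta\in(0,\frac12]$, give the first group Bernoulli demand with mean $1/f$, where
\[
f(p)=2p+(p-b)_+^2+\eta(p-a)^2,\qquad x_+=\max\{x,0\}.
\]
Since $2\le f\le6$ and $1\le f'\le5$, Assumption~\ref{ass}(a) holds. The derivative of revenue with respect to demand is $p-f/f'$. This function of $p$ is continuous, and for $p\ne b$ its derivative is $ff''/(f')^2\ge4\eta/25$. So Assumption~\ref{ass}(b) holds for some $C>0$. The revenue $p/f(p)$ attains its maximum $1/2$ exactly at $a$. The largest fair gap is thus $\lambda$ when $a=1$, and $\lambda^2$ when $a=b$.

Let $\eta\to0$ with $T$ fixed. The two demand curves differ by at most $\eta$, so the two runs can be coupled to agree with probability at least $1-T\eta$. Hence, on the instance $a=1$, all offered gaps are at most $\lambda^2$ with probability at least $0.9-o(1)$.

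On that instance the pair $(b,2)$ is fair. Compare any pair with it, writing $u=(p_1-b)_+$ and $y=2-p_2$. Uniformly in the prices,
\[
r(p_1,p_2)\ge\frac{u^2}{2(2p_1+u^2)}+\frac{y^2}4-o(1)\ge\frac{u^2}{10}+\frac{y^2}4-o(1)\ge\frac{(u+y)^2}{14}-o(1).
\]
In particular, $r\ge-o(1)$ for every pair. If the gap is at most $\lambda^2$, then $u+y\ge\lambda-\lambda^2\ge\epsilon/2$. So $\E[\Reg_T]\ge0.9\,\epsilon^2T/56-o(1)$, which exceeds $\epsilon^2T/100$ for small $\eta$.
\end{proof}

\end{document}
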